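\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]

\title{State entropy regularization as discounting: an exact equivalence and the Markov decision processes that obey it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider an undiscounted agent that maximizes its average reward, plus $\alpha$ times its action entropy, plus $\beta$ times the entropy of its stationary state distribution.
We show that, on any undirected graph and for any state reward, its policy is exactly that of an agent with no state entropy bonus, rescaled rewards and discount factor $(\alpha-\beta)/(\alpha+\beta)$.
We then find all Markov decision processes in which state entropy is equivalent to discounting, under three non-degeneracy conditions, none of which can be dropped.
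There are two families. In the first, the agent chooses a set of states and chance picks a member. In the second, chance picks the set and the agent chooses the member.
Finally, in aperiodic deterministic environments, if discounting is equivalent to any regularization of the average reward at all, then it is equivalent to a mixture of action and state entropies.
\end{abstract}

\section{Introduction}

Reinforcement learning agents are rarely asked to maximize their long-run reward as it stands. Future rewards are usually discounted, and the objective is often augmented with the entropy of the actions \cite{ziebart,nachum,neu,haarnoja,ramirez}, of the visited states \cite{hazan,lee,islam}, or of both \cite{peters}. Discounting and state entropy serve different purposes and have different costs. A discount factor shortens the horizon and makes the Bellman equation a contraction. A state entropy bonus spreads the agent over its environment, but it depends on the state distribution of the policy being optimized, so that standard algorithms alternate between planning and density estimation \cite{hazan,lee}.

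Grytskyy, Ram\'irez-Ruiz and Moreno-Bote \cite{source} unified the undiscounted problems by giving arbitrary weights $\alpha$ and $\beta$ to action and state entropy, and reduced the mixture to an unconstrained convex dual. They set discounting aside as the easier case, and solved their grid world with an iteration whose convergence was observed numerically. For a closely related objective in deterministic environments, Adamczyk et al.\ \cite{adamczyk} have since given an iteration that balances forward and backward flows, with a linear convergence rate that depends on the transition matrix. A separate line of work asks what discounting optimizes \cite{naik}, and interprets it as a penalty in temporal difference learning \cite{amit}.

In this paper we ask when the weight of state entropy is itself a discount factor. The closest precedent that we know concerns diffusions with quadratic control cost. There the optimal stationary density is an exponential of the value function \cite{lasry,cirant}, and so an entropy weight enters the Hamilton--Jacobi--Bellman equation in the position of a discount rate (see Eq.~(3.1) of \cite{claisse}). To our knowledge, the corresponding equivalence has not been stated for finite Markov decision processes (MDPs), and the environments that allow it have not been identified.

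We first prove the equivalence for two families of MDPs, which include all the examples of \cite{source} and many stochastic environments. In these families, plain soft value iteration solves the mixed entropy problem at a rate that involves neither the number of states nor a mixing time. Our main result is the converse: there are no other non-degenerate families, even if rewards may be recoded arbitrarily at each state. We next show that in aperiodic deterministic environments no other regularizer can account for discounting where the mixture fails to do so. We end with solvable examples, including one in which an arbitrarily weak wind makes the horizon of the agent infinite.

\section{Results}

\subsection{Two agents in the same Markov decision process}

We consider a finite MDP with state set $S$, $|S|\geq 2$, transition probabilities $p(x|s,a)$ and finite rewards $r(s,a)$. Its transition graph has an arrow from $s$ to $x$ if $p(x|s,a)>0$ for some action $a$, and is assumed throughout to be strongly connected. We regard $r$ as part of the environment. A {\em task} is an additional state reward $f\in\mathbb{R}^S$. The weights $\alpha>0$ and $\beta>0$ are fixed. We write $\delta_s$ for the unit vector at $s$ and
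\[
v_{sa}=p(\cdot|s,a)-\delta_s .
\]

The {\em mixed agent} of \cite{source} maximizes
\begin{equation}
R_p=\sum_{s,a}p(s,a)\big(r(s,a)+f(s)-\alpha\log\pi(a|s)-\beta\log p(s)\big)
\label{eq:R}
\end{equation}
over the distributions $p(s,a)=p(s)\pi(a|s)$ that are stationary, that is, $\sum_{s,a}p(s,a)v_{sa}=0$. The maximizer $p^*$ is unique \cite[Theorem 2.2]{source}. Indeed, $R_p$ is $\min(\alpha,\beta)$ times the strictly concave joint entropy plus a concave function.

The {\em discounted agent} has the same $r$ and $\alpha$, has no state entropy bonus, and collects a reward $g(x)$ on arriving at $x$. Its value obeys the soft Bellman equation \cite{ziebart,nachum}
\begin{equation}
U(s)=\alpha\log\sum_a\exp\Big(\frac{r(s,a)+\sum_x p(x|s,a)\,(g(x)+\gamma U(x))}{\alpha}\Big),
\label{eq:bellman}
\end{equation}
and it chooses each action with probability proportional to the corresponding term of the sum. For $0\leq\gamma<1$ this policy maximizes the discounted sum of rewards and action entropies. We also allow $-1<\gamma<0$, in which case Eq.~(\ref{eq:bellman}) is the definition of the agent.

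We say that {\em state entropy is equivalent to discounting by} $\gamma\in(-1,1)$ if there are functions $\phi_s:\mathbb{R}\to\mathbb{R}$ such that, for every task $f$, the discounted agent with
\begin{equation}
g(s)=\phi_s(f(s))
\label{eq:recoding}
\end{equation}
has the same policy as the mixed agent. No regularity of the $\phi_s$ is assumed. What matters is that $g(s)$ depends only on $f(s)$, since otherwise the solution of the mixed problem could simply be written into $g$.

\subsection{A common family of policies}

For $h\in\mathbb{R}^S$, which plays the role of $V/\alpha$ in \cite{source}, define
\begin{equation}
Q_s(h)=\sum_a e^{r(s,a)/\alpha+v_{sa}\cdot h},
\qquad
\pi_h(a|s)=\frac{e^{r(s,a)/\alpha+v_{sa}\cdot h}}{Q_s(h)} .
\label{eq:Q}
\end{equation}
The policy $\pi_h$ induces an irreducible chain $P_h$, whose stationary distribution $\mu_h$ is positive and smooth in $h$. None of these objects changes when a constant is added to $h$. The Jacobian of the vector $\log Q(h)$ is $-L$, where $L=I-P_h$. We now find the rewards for which each agent chooses $\pi_h$.

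For the mixed agent, let
\begin{equation}
F(h)=\beta\log\mu_h-\alpha\log Q(h),
\label{eq:F}
\end{equation}
and suppose that $f=F(h)+\eta$ for a constant $\eta$. Insert $r(s,a)=\alpha\log\pi_h(a|s)+\alpha\log Q_s-\alpha v_{sa}\cdot h$ into Eq.~(\ref{eq:R}). The last term averages to zero by stationarity, leaving
\begin{equation}
R_p=\eta-\alpha\sum_{s,a}p(s,a)\log\frac{\pi(a|s)}{\pi_h(a|s)}-\beta\sum_s p(s)\log\frac{p(s)}{\mu_h(s)} .
\label{eq:gap}
\end{equation}
Both sums are non-negative and vanish at $p=\mu_h\pi_h$. Thus $\pi_h$ is the optimal policy for this task, and $R_{max}=\eta$. This is a form of the duality in \cite{source}.

For the discounted agent, put $h=(g+\gamma U)/\alpha$. Its policy is then $\pi_h$, and Eq.~(\ref{eq:bellman}) gives
\begin{equation}
h=g/\alpha+\gamma\,(h+\log Q(h)).
\label{eq:fixed}
\end{equation}
The right-hand side has Jacobian $\gamma P_h$, so it contracts the maximum norm $\|\cdot\|$ by a factor $|\gamma|$. Hence the map
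\begin{equation}
G(h)=\alpha(1-\gamma)h-\alpha\gamma\log Q(h)
\label{eq:G}
\end{equation}
is a bijection of $\mathbb{R}^S$, and the discounted agent with reward $g=G(h)$ uses $\pi_h$.

The only term in $F$ that has no counterpart in $G$ is $\log\mu_h$. This suggests looking for MDPs in which
\begin{equation}
\mu_h(s)=\frac{y_s\,Q_s(h)^b}{Z(h)},\qquad y_s=\nu_s e^{\kappa h_s},\qquad\text{for all }h,
\label{eq:star}
\end{equation}
where $\kappa$, $b$ and $\nu_s>0$ are constants and $Z(h)$ normalizes the distribution.

We will also need the response of $\mu_h$ to $h$ in a general MDP. Let $J$ be the Jacobian of $\log\mu_h$, and let a star on an operator denote its adjoint for $\langle\xi,\zeta\rangle=\sum_s\mu_h(s)\xi_s\zeta_s$. Define a self-adjoint, positive semidefinite operator $C$ by
\[
\langle C\xi,\zeta\rangle=\sum_s\mu_h(s)\,\mathrm{Cov}_{a\sim\pi_h(\cdot|s)}(v_{sa}\cdot\xi,\;v_{sa}\cdot\zeta).
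\]
Differentiating $\sum_{s,a}\mu_h(s)\pi_h(a|s)\,v_{sa}\cdot\zeta=0$ with respect to $h$ in the direction $\xi$ gives $-\langle J\xi,L\zeta\rangle+\langle C\xi,\zeta\rangle=0$, that is,
\begin{equation}
L^*J=C .
\label{eq:response}
\end{equation}
Note that both $L$ and $L^*$ annihilate constant vectors.

\subsection{Two families in which state entropy is discounting}

In the following definitions $\kappa>0$, and $w$ and $\nu$ are arbitrary positive weights.

\medskip
$\bullet$ {\em Type I: the agent chooses a set, chance picks the state.} There is a finite collection $\mathcal{D}$ of probability distributions on $S$. The actions at $s$ are the $q\in\mathcal{D}$ with $q(s)>0$, and
\begin{equation}
p(\cdot|s,q)=(1-\kappa)\delta_s+\kappa q,\qquad e^{r(s,q)/\alpha}=w(q)\,q(s)/\nu_s .
\label{eq:typeI}
\end{equation}
Some $q$ has $0<q(s)\leq1/2$ at some $s$, so non-negativity of $p(s|s,q)$ forces $\kappa\leq2$. From Eq.~(\ref{eq:Q}),
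\begin{equation}
y_sQ_s\,\pi_h(q|s)=w(q)\,q(s)\,e^{\kappa q\cdot h}.
\label{eq:jointI}
\end{equation}
For $x\neq s$ it follows that $y_sQ_sP_h(s,x)=\kappa\sum_q w(q)e^{\kappa q\cdot h}q(s)q(x)$, which is symmetric in $s$ and $x$. By detailed balance, Eq.~(\ref{eq:star}) holds with $b=1$.

The main example is deterministic motion on an undirected graph, with or without loops. Here $\kappa=2$, each edge $\{s,x\}$ contributes $q=(\delta_s+\delta_x)/2$, and the admissible rewards for moving from $s$ to $x$ are
\begin{equation}
r(s,x)=\rho(s,x)-\alpha\log\nu_s,\qquad \rho(s,x)=\rho(x,s).
\label{eq:graph}
\end{equation}
With the same $\mathcal{D}$ and $\kappa<2$, moves fail with probability $1-\kappa/2$. If the $q$ are uniform on sets of $k$ states and $\kappa=k/(k-1)$, the agent chooses a hyperedge and lands on a random other vertex of it. If $\kappa=1$ and the $q$ are conditional distributions of $\nu$, the agent schedules the updates of a Gibbs sampler. All these examples admit $r=0$.

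\medskip
$\bullet$ {\em Type II: chance picks a set, the agent chooses the state.} There is a collection $\mathcal{E}$ of {\em blocks}, which are subsets of $S$ with at least two elements. An action at $s$ names one state $x_E\in E$ in every block $E\ni s$. At most one of these blocks is then drawn, each with probability $\kappa$. The agent moves to the state that it named there, or stays if no block is drawn. Thus $\kappa\leq1$, and
\begin{equation}
v_{sa}=\kappa\sum_{E\ni s}(\delta_{x_E}-\delta_s),\qquad e^{r(s,a)/\alpha}=w(s)\prod_{E\ni s}\nu_{x_E},
\label{eq:typeII}
\end{equation}
where the second equation specifies the admissible rewards. Let $Y_E=\sum_{x\in E}y_x$. Under $\pi_h$ the $x_E$ are independent, with probabilities $y_x/Y_E$, as in Barker's sampler \cite{barker}. For $x\neq s$ we get $y_sP_h(s,x)=\kappa\sum_{E\ni s,x}y_sy_x/Y_E$, which is again symmetric. Hence Eq.~(\ref{eq:star}) holds with $b=0$.

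For example, take $S=\{1,\dots,k\}^d$, the coordinate lines as blocks, $\kappa=1/d$ and $r=0$. The agent names a target configuration, and one random coordinate is set to its target value.

\begin{theorem}
\label{th:equivalence}
Suppose that Eq.~(\ref{eq:star}) holds with $\kappa>0$, and that
\begin{equation}
2(\alpha-b\beta)+\kappa\beta>0 .
\label{eq:range}
\end{equation}
Let $\tau=\alpha+(\kappa-b)\beta$. Then state entropy is equivalent to discounting, with
\begin{equation}
\gamma=\frac{\alpha-b\beta}{\tau},\qquad g=\frac{\alpha}{\tau}\,(f-\beta\log\nu).
\label{eq:dictionary}
\end{equation}
In particular,
\[
\gamma=\frac{\alpha-\beta}{\alpha+\kappa\beta}\quad\text{in type I},
\qquad\qquad
\gamma=\frac{\alpha}{\alpha+\kappa\beta}\quad\text{in type II}.
\]
In both types, let $h^{(k)}$ be the $k$-th iterate of Eq.~(\ref{eq:fixed}) from $h^{(0)}=0$, and let $p^{(k)}$ be the stationary state-action distribution of $\pi_{h^{(k)}}$. Then
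\begin{equation}
\max_{s,a}\left|\log\frac{p^{(k)}(s,a)}{p^*(s,a)}\right|\leq\frac{4\,|\gamma|^k}{1-|\gamma|}\,\|h^{(1)}\| .
\label{eq:rate}
\end{equation}
\end{theorem}

\noindent
Condition (\ref{eq:range}) holds for all $\alpha$ and $\beta$ on undirected graphs and in type II. In the rest of type I it reads $(2-\kappa)\beta<2\alpha$.

To prove the theorem, note that (\ref{eq:range}) gives $\tau>0$ and $1+\gamma>0$, while $1-\gamma=\kappa\beta/\tau>0$. So $|\gamma|<1$, and there is an $h$ with $G(h)=g$. Multiplying this equation by $\tau/\alpha$ gives
\[
f=\beta\log\nu+\kappa\beta h-(\alpha-b\beta)\log Q(h)=F(h)+\beta\log Z(h).
\]
By Eq.~(\ref{eq:gap}), the discounted policy $\pi_h$ is also the policy of the mixed agent.

For the last claim, contraction gives $\|h^{(k)}-h\|\leq\epsilon_k$ with $\epsilon_k=|\gamma|^k\|h^{(1)}\|/(1-|\gamma|)$. In type I the joint distribution is the normalization of Eq.~(\ref{eq:jointI}), so its logarithm differs by at most $2\kappa\epsilon_k\leq4\epsilon_k$ between $h^{(k)}$ and $h$. In type II, $\log\mu_h$ differs by at most $2\kappa\epsilon_k\leq2\epsilon_k$, and $\log\pi_h$ by at most $2\epsilon_k$. This completes the proof.

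The theorem gives the undiscounted agent a finite horizon. If two tasks $f$ and $f'$ agree on all states within $d$ steps of $s$, induction on $d$ in Eq.~(\ref{eq:fixed}) shows that their solutions satisfy
\begin{equation}
|h_s-h'_s|\leq\frac{|\gamma|^{d+1}}{\tau(1-|\gamma|)}\,\|f-f'\| .
\label{eq:local}
\end{equation}

\subsection{There are no other families}

We use three non-degeneracy conditions.
\begin{enumerate}
\item[(i)] {\em The policy responds to values:} $\pi_h=\pi_{h'}$ only if $h-h'$ is constant.
\item[(ii)] {\em No action is redundant:} no $p(\cdot|s,a)$ is a convex combination of the transition vectors of the other actions at $s$.
\item[(iii)] {\em The transition graph is not complete:} for some pair of distinct states, there is no arrow from the first to the second.
\end{enumerate}
Condition (i) holds whenever every state has an action that stays in place. In that case $\pi_h=\pi_{h'}$ forces $v_{sa}\cdot(h-h')=0$ for all $(s,a)$, so $h-h'$ is harmonic for an irreducible chain. Before checking (ii), actions with identical transitions can be merged by adding their weights $e^{r/\alpha}$, which does not change $Q$. Every deterministic MDP then satisfies (ii). Appendix~\ref{app:examples} shows that each condition is needed in the next theorem.

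\begin{theorem}
\label{th:classification}
Under condition (i), if state entropy is equivalent to discounting, then every chain $P_h$ is reversible. Under conditions (i)--(iii), state entropy is equivalent to discounting by $\gamma$ if and only if the MDP is of type I or type II, condition (\ref{eq:range}) holds, and $\gamma$ is given by Eq.~(\ref{eq:dictionary}).
\end{theorem}

\noindent
Sufficiency is Theorem~\ref{th:equivalence}. We prove necessity in four steps.

\medskip
{\em The stationary distribution has the form (\ref{eq:star}).} Appendix~\ref{app:affine} shows from (i) that $\phi_s(t)=\phi_s(0)+ct$, with one slope $c\neq0$ for all states, and that $\phi_s(0)+cF_s(h)-G_s(h)$ is independent of $s$ for every $h$. Solving for $\log\mu_h$ gives Eq.~(\ref{eq:star}) with
\begin{equation}
\kappa=\frac{\alpha(1-\gamma)}{c\beta}\neq0,\qquad b=\frac{\alpha(c-\gamma)}{c\beta}.
\label{eq:kappab}
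\end{equation}
These relations imply $\tau=\alpha/c$ and $\gamma=(\alpha-b\beta)/\tau$. We will see below that $\kappa>0$. Then $c>0$ and $\tau>0$, and $\gamma>-1$ is exactly condition (\ref{eq:range}).

\medskip
{\em All the chains are reversible.} By Eq.~(\ref{eq:star}), $J\xi$ equals $\kappa\xi-bL\xi$ plus a constant vector. Eq.~(\ref{eq:response}) becomes
\[
\kappa L^*=C+bL^*L .
\]
The right-hand side is self-adjoint and $\kappa\neq0$, so $P_h=P_h^*$. This proves the first claim. Explicitly,
\begin{equation}
y_sQ_s^b\,P_h(s,x)=y_xQ_x^b\,P_h(x,s)\qquad\text{for all }s,x,h .
\label{eq:balance}
\end{equation}

\medskip
{\em The exponent $b$ is $0$ or $1$.} By reversibility the transition graph is undirected. It is connected and, by (iii), not complete. So there are three distinct states $x,s,z$ such that $s$ is adjacent to $x$ and $z$, while $x$ and $z$ are not adjacent. The right-hand side of Eq.~(\ref{eq:balance}) then does not depend on $h_z$. Setting to zero the derivative of the left-hand side with respect to $h_z$ gives
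\begin{equation}
\mathbb{E}\big[p(x|s,a)\,p(z|s,a)\big]=(1-b)\;\mathbb{E}\big[p(x|s,a)\big]\;\mathbb{E}\big[p(z|s,a)\big],
\label{eq:moments}
\end{equation}
where $a\sim\pi_h(\cdot|s)$ and $h$ is arbitrary. By (ii), for each action $a$ there is a vector $\ell$ such that $a$ is the only maximizer of $v_{sa}\cdot\ell$. Taking $h=t\ell$ with $t\to\infty$ concentrates the policy on $a$, and so
\[
b\;p(x|s,a)\,p(z|s,a)=0\qquad\text{for every }a .
\]
If $b\neq0$, the left-hand side of Eq.~(\ref{eq:moments}) therefore vanishes. Both expectations on the right are positive, so $b=1$.

\medskip
{\em Each exponent determines its family.} Let $b=1$ and write $\partial_x=\partial/\partial h_x$. Eq.~(\ref{eq:balance}) now says that $\partial_x(y_sQ_s)=\partial_s(y_xQ_x)$. Label each action at $s$ by the vector $q=\delta_s+v_{sa}/\kappa$, whose entries sum to one. By (ii), different actions at $s$ have different labels. Put $w_s(q)=\nu_se^{r(s,q)/\alpha}$ if $q$ labels an action at $s$, and $w_s(q)=0$ otherwise. Then
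\[
y_sQ_s=\sum_q w_s(q)\,e^{\kappa q\cdot h},
\]
and linear independence of exponentials gives $w_s(q)q(x)=w_x(q)q(s)$ for all $s,x,q$. Summing over $x$,
\[
w_s(q)=w(q)\,q(s),\qquad w(q)=\sum_xw_x(q).
\]
For every label that occurs we have $w(q)>0$. Hence $q$ is a probability distribution, it is available exactly at the states of its support, and Eq.~(\ref{eq:typeI}) holds. Moreover $\kappa>0$, because $\kappa q(x)=p(x|s,q)>0$ for some action and some $x\neq s$. The MDP is of type I.

For $b=0$, Appendix~\ref{app:factorization} shows that Eq.~(\ref{eq:balance}) forces each $Q_s$ to factor into block sums $Y_E$, that $\kappa>0$, and that the MDP is of type II. This concludes the proof.

\subsection{No other regularizer in deterministic environments}

Where state entropy fails to reproduce discounting, one could hope that some other bonus succeeds. We say that discounting by $\gamma$ {\em is a regularizer} if there is a real function $\Omega$ of the policy such that, for every $g$, the discounted policy maximizes
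\[
\sum_s p_\pi(s)g(s)+\Omega(\pi)
\]
among the policies with full support. Here $p_\pi$ is the stationary distribution of $\pi$. The function $\Omega$ may depend in any way on the MDP, $r$, $\alpha$ and $\gamma$, but not on $g$.

\begin{theorem}
\label{th:regularizer}
Consider a deterministic MDP with an aperiodic transition graph and one action per arrow, and let $\gamma\in(-1,1)$. Discounting by $\gamma$ is a regularizer if and only if the graph is undirected and $r$ has the form (\ref{eq:graph}). In that case $\Omega$ can be taken to be $(1+\gamma)/2$ times the mixed objective (\ref{eq:R}), with
\[
\beta=\alpha\,\frac{1-\gamma}{1+\gamma},\qquad f=\beta\log\nu .
\]
\end{theorem}

\noindent
Sufficiency and the formula for $\Omega$ follow from Theorem~\ref{th:equivalence} with $\kappa=2$ and $b=1$, for which $\alpha/\tau=(1+\gamma)/2$.

For necessity, let $\Phi(h)=\mu_h\cdot G(h)+\Omega(\pi_h)$. Optimality of $\pi_h$ for $G(h)$ and of $\pi_{h'}$ for $G(h')$ gives
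\[
\mu_h\cdot\big(G(h')-G(h)\big)\leq\Phi(h')-\Phi(h)\leq\mu_{h'}\cdot\big(G(h')-G(h)\big).
\]
So $\Phi$ is differentiable. Since $\mu_h\cdot L\xi=0$ for all $\xi$, its gradient is $\alpha(1-\gamma)\mu_h$. Being a smooth gradient, $\mu_h$ has a symmetric Jacobian, which means that $J=J^*$. Taking adjoints in Eq.~(\ref{eq:response}) gives $JL=C$, and hence
\[
CL=L^*JL=L^*C .
\]
Write $P=P_h$. For deterministic transitions $C=I-P^*P$, and the last identity becomes $D=P^*DP$ with $D=P-P^*$. Iterating, $D=(P^*)^kDP^k$ for every $k$. By aperiodicity, $P^k$ converges to the projection onto the constants, which $D$ annihilates. As $(P^*)^k$ is bounded, $D=0$. At $h=0$, this says that the graph is undirected and that $\nu_se^{r(s,x)/\alpha}$ is symmetric for $\nu_s=\mu_0(s)/Q_s(0)$, which is Eq.~(\ref{eq:graph}).

\subsection{Solvable toy examples}
\label{sec:toy}

$\bullet$ {\em Undirected graphs without rewards.} Let $r=f=0$ and $z_s=e^{U(s)/\alpha}$. Theorem~\ref{th:equivalence} gives
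\begin{equation}
z_s=\sum_{x\sim s}z_x^{\gamma},\qquad \pi^*(x|s)=\frac{z_x^\gamma}{z_s},\qquad p^*(s)\propto z_s^{1+\gamma},\qquad\gamma=\frac{\alpha-\beta}{\alpha+\beta}.
\label{eq:z}
\end{equation}
For $\gamma>0$, the first equation is the one that governs the discounted path entropy agent of \cite{ramirez} in deterministic environments. It also has the form of the nonlinear eigenvector equations for $\ell^p$ matrix norms \cite{boyd}. The room and corridor experiment of \cite{source}, in which $\alpha\beta=10$ and $\alpha$ runs from $1$ to $10$, is thus a sweep of the discount factor from $-9/11$ to $9/11$. For the graph with two outer and $n$ inner states in \cite[Sec.~2.5]{source}, the ratio $t=(z_{outer}/z_{inner})^\gamma$ obeys $t=((1+n/t)/2)^\gamma$. With $t=e^{u/\alpha}$, this is the critical point equation found there.

\medskip
$\bullet$ {\em A ring with wind.} Take $n\geq3$ states on a ring, with reward $\omega$ for a step to the right and $-\omega$ for a step to the left. For $f=0$ the solution is $h=0$, because $F(0)$ is constant. The agent steps right and left with probabilities $\theta_\pm=(1\pm m)/2$, where $m=\tanh(\omega/\alpha)$.

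We compute the response to a weak task $tf$. By Eq.~(\ref{eq:response}), $L^*$ times the Jacobian of $F$ is $\beta C+\alpha L^*L$, whose kernel consists of the constants. So $F$ is locally invertible modulo constants, and the derivative $\xi$ of the optimal $h$ at $t=0$ solves
\[
(\beta C+\alpha L^*L)\,\xi=L^*f .
\]
Let $T$ be the shift $(T\xi)_s=\xi_{s+1}$ and $B=(\alpha-\beta)(1-m^2)/2$. Using $P=\theta_+T+\theta_-T^{-1}$ and $C=I-P^*P$,
\[
\beta C+\alpha L^*L=(I-T^{-1})\,M\,(I-T),\qquad L^*=(I-T^{-1})(\theta_+I-\theta_-T),
\]
where $M=(\alpha-B)I-B(T+T^{-1})/2$. The increments $u_s=\xi_{s+1}-\xi_s$ sum to zero, and therefore
\[
Mu=(\theta_-T-\theta_+I)f+m\bar f,
\]
with $\bar f$ the mean of $f$ over the ring. Since $\alpha-2B=\alpha m^2+\beta(1-m^2)>0$, we have $|B|<\alpha-B$. Put $\lambda=|B|/(\alpha-B)<1$ and expand $M^{-1}$ as a geometric series. If $f$ vanishes within distance $d$ of $s$, the derivative of the log-odds of stepping right at $s$ is
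\begin{equation}
u_s+u_{s-1}=\frac{2m\,\bar f}{\alpha m^2+\beta(1-m^2)}+O\big(\lambda^{d}\,\|f\|\big),
\label{eq:wind}
\end{equation}
uniformly in $n$. Without wind, the first term vanishes and $\lambda=|\alpha-\beta|/(\alpha+\beta)$, in agreement with Eq.~(\ref{eq:local}). With any wind, the agent responds to the mean reward of the whole ring, however far away that reward lies.

\subsection{Limit cases}

$\bullet$ $(\alpha>0,\ \beta\to0^+)$. In both types $\gamma\to1$, and the horizon $1/(1-\gamma)$ grows as $\alpha/(\kappa\beta)$. Removing state entropy is therefore the same as taking the vanishing discount limit. On an undirected graph without rewards, the problem at $\beta=0$ is solved by the maximal entropy random walk \cite{burda}.

\medskip
$\bullet$ $(\alpha=\beta)$. This is joint action-state entropy \cite{peters}. In type I we get $\gamma=0$ and $h=(f-\beta\log\nu)/(\kappa\alpha)$. The agent is myopic, and no planning is needed.

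\medskip
$\bullet$ $(\alpha\to0^+,\ \beta>0)$. On undirected graphs, pure state entropy \cite{hazan} corresponds to $\gamma\to-1$. A negative discount has a simple meaning in Eq.~(\ref{eq:z}): the agent favors successors with few options, which are the states that are hard to reach.

This limit can be approached at a cost per state that does not depend on the size of the graph. Let $r=f=0$, suppose that each state has at most $K\geq2$ actions, and take $\beta=1$ and $\alpha=\varepsilon/\log K\leq1$. Then $|\gamma|\leq e^{-2\alpha}$, $1-|\gamma|\geq\alpha$ and $\|h^{(1)}\|\leq\log K$. After $k\geq\alpha^{-1}\log(2/\alpha)$ iterations, the bound (\ref{eq:rate}) is at most $\varepsilon$. By Eq.~(\ref{eq:gap}), $R_{max}-R_{p^{(k)}}\leq\mathrm{KL}(p^{(k)}\|p^*)\leq\varepsilon$. The action entropy term lies in $[0,\varepsilon]$, so the state entropy of $p^{(k)}$ is within $2\varepsilon$ of the largest possible.

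\section{Discussion}

We have found when a preference for state entropy produces the same behavior as impatience. The reason that this is rare is a symmetry. By Eq.~(\ref{eq:response}), a stationary distribution that can be read locally from the values, as in Eq.~(\ref{eq:star}), forces time reversibility. Two states that cannot reach each other in one step then leave only two exponents, and these correspond to the two ways of dividing a move between the agent and chance.

The equivalence has consequences in both directions. In the two families, under condition (\ref{eq:range}), any solver of the discounted soft Bellman equation maximizes the mixed objective without estimating a state distribution. Conversely, an observer who does not know the reward scale of an agent cannot tell whether it discounts the future or seeks state entropy by placing state rewards in an undirected maze. An irreversible feature, such as the wind of Sec.~\ref{sec:toy}, separates the two explanations.

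Two questions remain open. When (i) holds but (ii) or (iii) fails, reversibility is still necessary, but there are further examples and we have not listed them all. Also, Theorem~\ref{th:regularizer} covers only deterministic transitions. We do not know the full set of stochastic MDPs in which discounting is a regularizer of some other form.

\begin{thebibliography}{99}

\bibitem{ziebart} B.~D. Ziebart. {\em Modeling purposeful adaptive behavior with the principle of maximum causal entropy}. PhD thesis, Carnegie Mellon University, 2010.

\bibitem{nachum} O.~Nachum, M.~Norouzi, K.~Xu, and D.~Schuurmans. Bridging the gap between value and policy based reinforcement learning. In {\em Advances in Neural Information Processing Systems}, 2017.

\bibitem{neu} G.~Neu, A.~Jonsson, and V.~G\'omez. A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798, 2017.

\bibitem{haarnoja} T.~Haarnoja, A.~Zhou, P.~Abbeel, and S.~Levine. Soft actor-critic: Off-policy maximum entropy deep reinforcement learning with a stochastic actor. In {\em International Conference on Machine Learning}, 2018.

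\bibitem{ramirez} J.~Ram\'irez-Ruiz, D.~Grytskyy, C.~Mastrogiuseppe, Y.~Habib, and R.~Moreno-Bote. Complex behavior from intrinsic motivation to occupy future action-state path space. {\em Nature Communications}, 15:6368, 2024.

\bibitem{hazan} E.~Hazan, S.~M. Kakade, K.~Singh, and A.~Van Soest. Provably efficient maximum entropy exploration. In {\em International Conference on Machine Learning}, 2019.

\bibitem{lee} L.~Lee, B.~Eysenbach, E.~Parisotto, E.~Xing, S.~Levine, and R.~Salakhutdinov. Efficient exploration via state marginal matching. arXiv:1906.05274, 2019.

\bibitem{islam} R.~Islam, R.~Seraj, P.-L. Bacon, and D.~Precup. Entropy regularization with discounted future state distribution in policy gradient methods. arXiv:1912.05104, 2019.

\bibitem{peters} J.~Peters, K.~M\"ulling, and Y.~Alt\"un. Relative entropy policy search. In {\em AAAI Conference on Artificial Intelligence}, 2010.

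\bibitem{source} D.~Grytskyy, J.~Ram\'irez-Ruiz, and R.~Moreno-Bote. A general Markov decision process formalism for action-state entropy-regularized reward maximization. arXiv:2302.01098, 2023.

\bibitem{adamczyk} J.~Adamczyk, A.~Kamoski, and R.~V. Kulkarni. Maximum entropy exploration without the rollouts. arXiv:2603.12325, 2026.

\bibitem{naik} A.~Naik, R.~Shariff, N.~Yasui, H.~Yao, and R.~S. Sutton. Discounted reinforcement learning is not an optimization problem. arXiv:1910.02140, 2019.

\bibitem{amit} R.~Amit, R.~Meir, and K.~Ciosek. Discount factor as a regularizer in reinforcement learning. In {\em International Conference on Machine Learning}, 2020.

\bibitem{lasry} J.-M. Lasry and P.-L. Lions. Mean field games. {\em Japanese Journal of Mathematics}, 2:229--260, 2007.

\bibitem{cirant} M.~Cirant. A generalization of the Hopf-Cole transformation for stationary mean field games systems. arXiv:1505.06017, 2015.

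\bibitem{claisse} J.~Claisse, G.~Conforti, Z.~Ren, and S.~Wang. Mean field optimization problem regularized by Fisher information. arXiv:2302.05938, 2023.

\bibitem{barker} A.~A. Barker. Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. {\em Australian Journal of Physics}, 18:119--133, 1965.

\bibitem{boyd} D.~W. Boyd. The power method for $\ell^p$ norms. {\em Linear Algebra and its Applications}, 9:95--101, 1974.

\bibitem{burda} Z.~Burda, J.~Duda, J.~M. Luck, and B.~Waclaw. Localization of the maximal entropy random walk. {\em Physical Review Letters}, 102:160602, 2009.

\bibitem{kapranov} M.~Kapranov. A characterization of $A$-discriminantal hypersurfaces in terms of the logarithmic Gauss map. {\em Mathematische Annalen}, 290:277--285, 1991.

\bibitem{huh} J.~Huh. Varieties with maximum likelihood degree one. {\em Journal of Algebraic Statistics}, 5:1--17, 2014. arXiv:1301.2732.

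\end{thebibliography}

\appendix

\section{The recoding of rewards is affine}
\label{app:affine}

Assume (i) and that state entropy is equivalent to discounting by $\gamma$. We have $G(h+t)=G(h)+\alpha(1-\gamma)t$ for constant $t$. So, by (i), two rewards $g$ give the same discounted policy only if they differ by a constant.

The tasks $f$ and $f+t$ give the same mixed policy. Hence $\phi_s(f(s)+t)-\phi_s(f(s))$ is the same for all $s$. There are at least two states and the entries of $f$ vary independently, so this difference is a function $\chi(t)$ of $t$ alone. It follows that $\chi$ is additive and that $\phi_s(t)=\phi_s(0)+\chi(t)$.

For the task $F(h)$ the mixed policy is $\pi_h$, which is also the discounted policy for $G(h)$. Thus $\phi_s(F_s(h))-G_s(h)$ is independent of $s$. For two distinct states this gives
\[
\chi\big(F_s(h)-F_x(h)\big)=G_s(h)-G_x(h)-\phi_s(0)+\phi_x(0).
\]
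The right-hand side is continuous, and it is not constant because $G$ is onto. So $\chi\neq0$, and $F_s-F_x$ is non-constant along some segment in $\mathbb{R}^S$. Its values on that segment fill an interval on which $\chi$ is bounded. An additive function that is bounded on an interval is linear, and so $\chi(t)=ct$ with $c\neq0$.

\section{Factorization for $b=0$}
\label{app:factorization}

For $b=0$, Eq.~(\ref{eq:balance}) reads
\begin{equation}
y_s\,Q_x\,\partial_xQ_s=y_x\,Q_s\,\partial_sQ_x\qquad\text{for all }s,x .
\label{eq:horn}
\end{equation}
In the variables $y$, this says that the Jacobian of $\log Q$ is symmetric. Homogeneous rational maps with this property were described by Horn and Kapranov \cite{kapranov}; see \cite[Lemma 16]{huh}. We borrow the idea of their proof, which is to examine one irreducible factor at a time. Our $Q_s$ have arbitrary real exponents, so we give the argument in full.

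\paragraph{The ring.} Extend the vectors $\kappa\delta_s$ to a basis of the rational span of these vectors and all the $v_{sa}$. Dividing this basis by a suitable positive integer $N$ gives a basis of an additive group $\Gamma\subset\mathbb{R}^S$ that contains every $v_{sa}$. The functions $e^{u\cdot h}$, $u\in\Gamma$, are linearly independent. Their complex span is therefore a ring of Laurent polynomials in finitely many variables, and we may take the $X_s=y_s^{1/N}$ to be among these variables. This ring has unique factorization, its units are the single terms, and it is closed under every $\partial_x$.

\paragraph{No $Q_s$ has a repeated factor.} For an element $A$ and a vector $\ell$, let $A_\ell$ be the sum of the terms of $A$ whose exponents $u$ maximize $u\cdot\ell$. This operation is multiplicative. Suppose that $A^2$ divides $Q_s$ and that $A$ is not a unit. The convex hull of the exponents of $A$ has an edge, with direction $d$ say. The vectors $\ell$ maximized exactly on that edge form a non-empty open subset of $d^\perp$. Choose one that is not orthogonal to any difference of exponents of $Q_s$, except those parallel to $d$.

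The exponents of $(Q_s)_\ell$ are then collinear, so by (ii) there are at most two. There are exactly two, because the non-unit $A_\ell$ divides $(Q_s)_\ell$. Hence $A_\ell^2$ divides some $1+te^{u\cdot h}$ with $t\neq0$ and $u\neq0$. Then $A_\ell$ divides its derivative $t\,u(x)e^{u\cdot h}$, which is a unit for some $x$. This is a contradiction.

\paragraph{Each factor divides a block sum.} Let $A$ be an irreducible factor of some $Q_s$, and let $E$ be the set of all $s$ such that $A$ divides $Q_s$. For $s\in E$ write $Q_s=A\tilde Q_s$. By the previous step, $A$ does not divide $\tilde Q_s$. We work modulo $A$, in an integral domain, where $\partial_xQ_s\equiv\tilde Q_s\,\partial_xA$ for $s\in E$.

For $s\in E$ and $x\notin E$, Eq.~(\ref{eq:horn}) gives $\partial_xA\equiv0$. For $s,x\in E$, dividing Eq.~(\ref{eq:horn}) by $A$ and cancelling $\tilde Q_s\tilde Q_x$ gives
\[
y_s\,\partial_xA\equiv y_x\,\partial_sA .
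\]
Also, $\sum_{x\in S}\partial_xQ_s=0$ gives $\sum_{x\in S}\partial_xA\equiv0$. Summing the displayed relation over $x\in E$, we obtain $Y_E\,\partial_sA\equiv0$ for all $s\in E$.

If $A$ divided all its first derivatives, it would divide all its higher derivatives. Each term of $A$ is a linear combination of $A$ and its derivatives, so $A$ would divide a unit. Hence $\partial_sA\not\equiv0$ for some $s$, which must lie in $E$. Therefore $A$ divides $Y_E=\sum_{x\in E}X_x^N$, and in particular $|E|\geq2$.

\paragraph{Only whole block sums occur.} For $|E|\geq3$ the Fermat polynomial $Y_E$ is irreducible, since it defines a smooth projective hypersurface of positive dimension. In this case $A=Y_E$ up to a unit. Let $\mathcal{E}'$ be the collection of sets that arise in this way. For each pair $\{s,x\}$, let $W_{sx}=W_{xs}$ be the product of the distinct factors $A$ with $E=\{s,x\}$. Each such factor can be taken to be $X_s-\zeta X_x$ with $\zeta^N=-1$. We have shown that
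\[
Q_s=w(s)\,e^{u_s\cdot h}\prod_{E\in\mathcal{E}',\,E\ni s}Y_E\;\prod_{x\neq s}W_{sx}
\]
for some constants $w(s)$ and vectors $u_s$.

Fix $s\neq x$, and let $W=W_{sx}$ have $k$ factors. In the identity $y_s\partial_x\log Q_s=y_x\partial_s\log Q_x$, a block of $\mathcal{E}'$ containing both states contributes $\kappa y_sy_x/Y_E$ to each side. What remains is
\[
y_s\Big(u_s(x)+\frac{\partial_xW}{W}\Big)=y_x\Big(u_x(s)+\frac{\partial_sW}{W}\Big).
\]
As $y_x/y_s\to0$, the ratio $\partial_xW/W$ tends to zero and $\partial_sW/W$ stays bounded. So $u_s(x)=0$, and likewise $u_x(s)=0$. By homogeneity $\partial_sW+\partial_xW=(k\kappa/N)W$, and therefore
\[
(y_s+y_x)\,\partial_xW=(k\kappa/N)\,y_x\,W .
\]
If $k>0$, then $y_s+y_x$ divides $W$. As $W$ also divides $y_s+y_x$, they agree up to a constant.

\paragraph{The MDP is of type II.} Let $\mathcal{E}$ consist of $\mathcal{E}'$ and the pairs with $k>0$. The remaining entry $u_s(s)$ is fixed by the invariance of $Q_s$ under adding a constant to $h$. After absorbing constants into $w(s)$,
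\[
Q_s=w(s)\prod_{E\in\mathcal{E},\,E\ni s}\;\sum_{x\in E}\nu_x\,e^{\kappa(h_x-h_s)},
\]
and $w(s)>0$ because $Q_s>0$. No cancellation occurs on expanding this product. The $v_{sa}$ are thus exactly the vectors $\kappa\sum_{E\ni s}(\delta_{x_E}-\delta_s)$ with $x_E\in E$. Non-negativity of the transition probabilities gives $\kappa>0$, and shows that each state lies in at most $1/\kappa$ blocks.

If two blocks shared distinct states $s$ and $x$, then $0$, $\kappa(\delta_x-\delta_s)$ and $2\kappa(\delta_x-\delta_s)$ would all be among the $v_{sa}$, contradicting (ii). So different choices $(x_E)$ give different vectors, and they correspond one to one to the actions. Comparing coefficients gives the rewards in Eq.~(\ref{eq:typeII}).

\section{The three conditions are needed}
\label{app:examples}

Each example below satisfies two of the conditions (i)--(iii), has state entropy equivalent to discounting, and is of neither type.

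\paragraph{Without (i).} Take a directed cycle of three states with one action per state. There is only one policy, so the two agents agree. The chain is not reversible, whereas all chains $P_h$ of types I and II are.

\paragraph{Without (ii).} Take a connected undirected graph that is not complete and has a loop at every state, with $r=0$. Denote its functions (\ref{eq:Q}) by $\hat Q_s$ and its chains by $\hat P_h$. Form a new MDP whose actions are ordered pairs of moves, one of which is executed according to a fair coin. Then $Q_s(h)=\hat Q_s(h/2)^2$ and $P_h=\hat P_{h/2}$. So Eq.~(\ref{eq:star}) holds with $\kappa=1$ and $b=1/2$, and Theorem~\ref{th:equivalence} applies for all $\alpha$ and $\beta$. Eq.~(\ref{eq:moments}), which was derived without (ii), determines $b$ uniquely. Hence neither $b=0$ nor $b=1$ is possible.

\paragraph{Without (iii).} Take two states with two actions each. Action $j$ switches state with probability $\lambda_j$ and has reward $-(\alpha/2)\log\lambda_j$, where $0<\lambda_1<\lambda_2<1$. With $u=h_2-h_1$ and $\sigma=\lambda_1+\lambda_2$, we have $Q_1=\sum_j\lambda_j^{-1/2}e^{\lambda_ju}$ and $Q_2=\sum_j\lambda_j^{-1/2}e^{-\lambda_ju}$, so that
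\[
P_h(1,2)=\sqrt{\lambda_1\lambda_2}\;e^{\sigma u}\,\frac{Q_2}{Q_1},\qquad
P_h(2,1)=\sqrt{\lambda_1\lambda_2}\;e^{-\sigma u}\,\frac{Q_1}{Q_2}.
\]
Therefore Eq.~(\ref{eq:star}) holds with $\kappa=2\sigma$ and $b=2$, and Theorem~\ref{th:equivalence} applies whenever $\beta\leq\alpha/2$. If Eq.~(\ref{eq:star}) also held with another exponent $b$, then $\log(Q_2/Q_1)$ would be affine in $u$, and so would $\log P_h(1,2)$. This is impossible, because $P_h(1,2)$ increases from $\lambda_1$ to $\lambda_2$.

\end{document}
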